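# Time Variation Alone Can Make the Mode of Distributed Bayesian Estimation Inconsistent

Claude

*Autonomous unpublished manuscript*

***Abstract*—** This work determines when a guarantee on the mode of a distributed Bayesian estimator carries over from one network to another. We consider $n$ agents that share a prior and pool their densities geometrically over a uniformly connected, row-stochastic network with weights bounded below. For each step size, we construct one scalar model whose log-likelihood ratios have finite moment generating functions. Its modes converge to the true value on every static network, yet converge to a wrong value on every periodic network whose matrices have no common left Perron vector. We then find the exact cost of time variation over all models with a bounded prior and a likelihood-ratio envelope. Uniform exponential decay of the density ratios transfers from the static networks to a given time-varying network if and only if the step size is divided by at least $\kappa\in[1,n]$, the sum of the agents' peak influences. A convex order gives the corresponding criterion for a single benchmark, such as the centralized posterior. Without the envelope, there is a model in which the centralized mode is consistent while, on every network, some agent's density is unbounded infinitely often.

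***Index Terms*—** Sensor networks, Distributed estimation, Time-varying graphs, Majorization

## I. Introduction

Sensors that estimate a continuous quantity together often exchange probability density functions (pdf) and report the mode as their estimate. Their links change because of motion, packet loss and scheduling. A designer who has validated an estimator on fixed networks, or at a fusion center, needs to know whether that validation survives these changes.

For finitely many hypotheses, it does. Following the arithmetic rule of [5], geometric pooling was shown to reject false hypotheses exponentially fast on static networks [6] and on time-varying directed networks [9]. When the model contains the truth, the network affects only the rate.

For continuous variables, guarantees are available under concavity [14], compactness and covering conditions [10], bounded log-likelihoods [12], or regularity and prior-mass conditions [17]. These works use static or doubly stochastic weights. Paritosh, Atanasov and Martínez [11] allow time-varying row-stochastic weights, any constant step size, and log-likelihood ratios with finite moment generating functions (mgf). They show that the density ratio between each fixed false value and the true value decays exponentially. From this they conclude that the mode is asymptotically correct [11, Prop. 1, Cor. 1].

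Pointwise decay cannot control a mode that moves with the data, as classical examples of inconsistent maximum likelihood show [1], [3]. Those examples already fail for a single observer, so they leave open whether a network can *cause* inconsistency. Two related network effects are known. For a fixed data set and finitely many hypotheses, unbalanced pooling maximizes a centrality-weighted likelihood [13]. In stochastic optimization, periodic weights can increase the noise variance enough to remove linear speedup [16].

*Statement of contributions:* We show that time variation alone can destroy consistency of the mode (Theorem 1). Hence the conclusion of [11] fails even if one also assumes success on every static network. For models with a bounded prior and an envelope, we give necessary and sufficient conditions for inheriting uniform exponential decay from one benchmark (Theorem 2) or from all static networks (Theorem 3). Their sufficiency requires no compactness, continuity or entropy bound. Without the envelope, no network inherits the centralized guarantee (Theorem 4). Our main construction adapts the idea of densities that track the sample [1], [2], and our comparison lemma uses the majorization argument of [8].

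## II. Problem Formulation

Agents $\mathcal V=\{1,\dots,n\}$, $n\ge2$, communicate through deterministic matrices $A_1,A_2,\dots$. As in [9], we bound the nonzero weights from below.

**Assumption 1** (Network). *Each $A_t$ is row stochastic with positive diagonal, and its nonzero entries are at least a fixed $\eta>0$. For some $C$, the union of any $C$ consecutive graphs is strongly connected.*

A *model* consists of a Borel subset $\mathcal X$ of a Euclidean space, positive Borel likelihoods $q_j(z|x)$, a positive prior pdf $p_0$, and a true value $x_\star$.

**Assumption 2** (Independent observations). *The samples $z_{j,k}\sim q_j(\cdot|x_\star)$ are independent over agents $j$ and times $k$.*

These two assumptions hold throughout. Starting from $p_{i,0}=p_0$, the algorithm of [11] with step size $\alpha>0$ is
$$p_{i,t}(x)\propto q_i(z_{i,t}|x)^\alpha\prod_{j}p_{j,t-1}(x)^{A_{t,ij}}.\tag{1}$$
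Let $g_j(z,x)=\log[q_j(z|x)/q_j(z|x_\star)]$. For a fixed agent $i$, the ratio $r_t(x)=\log[p_{i,t}(x)/p_{i,t}(x_\star)]$ equals
$$r_t(x)=\log\frac{p_0(x)}{p_0(x_\star)}+\sum_{j\in\mathcal V}\sum_{k\le t}w^t_{j,k}\,g_j(z_{j,k},x),\tag{2}$$
where $w^t_{j,k}=\alpha[A_t\cdots A_{k+1}]_{ij}$ and an empty product is the identity.

**Lemma 1** ([9, Lemmas 1, 2]). *There are stochastic vectors $\phi(k)$ and constants $K_0,\delta>0$, $\lambda\in(0,1)$ such that $\phi_j(k)\ge\delta$ and $|[A_t\cdots A_{k+1}]_{ij}-\phi_j(k)|\le K_0\lambda^{t-k}$ for all $i,j$ and $t\ge k$.*

We call $\phi_j(k)$ the *influence* of agent $j$ at time $k$. It satisfies $\phi(k)^\top=\phi(k+1)^\top A_{k+1}$. It is constant in time exactly when the matrices share a stochastic left fixed vector, as they do for static and for doubly stochastic networks. By Lemma 1, for some $K$ and all $t$,
$$0\le w^t_{j,k}\le\alpha,\qquad\sum_{j}\sum_{k\le t}|w^t_{j,k}-\alpha\phi_j(k)|\le K.\tag{3}$$

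An *estimator* is any rule (2) whose deterministic weights satisfy (3) for stochastic vectors with $\phi_j(k)\ge\delta>0$. Its modes are the maximizers of $r_t$. The centralized posterior is the estimator with unit weights, $\alpha=n$ and $\phi_j=1/n$.

Events hold *with overwhelming probability* (w.o.p.) if they fail with probability at most $e^{-Jt}$ for some $J>0$ and all large $t$.

**Definition 1** (Separation). *An estimator separates if for each $\epsilon>0$ there is $a>0$ such that $\sup_{|x-x_\star|\ge\epsilon}r_t(x)\le-at$ w.o.p. A network separates if all its agents do.*

Separation is the uniform version of [11, Thm. 1]. By the Borel–Cantelli lemma, it makes every sequence of modes converge to $x_\star$ almost surely (a.s.). We use two tail conditions.

**Assumption 3** (Finite mgf [11]). *$\mathbb E\,e^{bg_j(z,x)}<\infty$ for all $j$, $x$ and $b\in\mathbb R$.*

**Assumption 4** (Envelope). *The prior is bounded. For each $j$, the function $G_j(z)=\sup_xg_j(z,x)$ satisfies $\mathbb E\,e^{bG_j(z)}<\infty$ for some $b>0$.*

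With a bounded prior, Assumption 4 holds for any nonlinear measurement of $x$ in additive Gaussian noise of fixed covariance.

**Problem 1.** *Which networks and step sizes separate whenever the static networks do, or whenever the centralized posterior does?*

We repeatedly use the following form of Chernoff's bound. Let $Y_{j,k}$ be independent, identically distributed in $k$, with mgfs finite near zero. Then for each $\zeta>0$, w.o.p., $|\sum_{j,k}w^t_{j,k}(Y_{j,k}-\mathbb EY_{j,k})|\le\zeta t$.

## III. A Counterexample for Continuous Variables

This section constructs false values that fit one observation of each agent in return for a fixed prior penalty. On a static network, any such group of old observations has total weight close to $\alpha$, so the penalty can cancel the gain. On a time-varying network, each observation can be taken from a time when its owner was most influential. The total weight then exceeds $\alpha$.

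Let $w^t_{j,[l]}$ be the $l$-th largest weight of agent $j$. For nonempty $S\subseteq\mathcal V$ and $\theta\ge0$, define
$$\Delta_t(S,\theta)=\sum_{l=1}^t\Big(\sum_{j\in S}w^t_{j,[l]}-\theta\Big)_+=\max_{N\ge0,\ |U_j|\le N}\Big\{\sum_{j\in S}\sum_{k\in U_j}w^t_{j,k}-\theta N\Big\},\tag{4}$$
where $N$ is an integer and $U_j\subseteq\{1,\dots,t\}$. By the second form, replacing $w^t_{j,k}$ with $\alpha\phi_j(k)$ changes $\Delta_t$ by at most $K$.

**Definition 2** (Total peak influence). *With $\phi^t_{j,[l]}$ the $l$-th largest of $\phi_j(1),\dots,\phi_j(t)$, let*
$$\kappa=\min\Big\{c\ge0:\ \frac1t\sum_{l\le t}\Big(\sum_j\phi^t_{j,[l]}-c\Big)_+\to0\Big\}.$$

The minimum exists because the averages are 1-Lipschitz in $c$. We have $1\le\kappa\le n$, and
$$\Delta_t(\mathcal V,\theta)=o(t)\iff\alpha\kappa\le\theta.\tag{5}$$
For a periodic network, $\phi$ is periodic, $\Delta_t/t$ converges, and $\kappa=\sum_j\max_k\phi_j(k)$. In that case $\kappa=1$ exactly when the influence is constant.

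*Construction.* Fix $S$, $\theta$ and $h\in(0,\infty]$, and put $h_m=\min(m,h)$. At level $m=1,2,\dots$, split $[0,1)$ into $\lceil m^3e^m\rceil$ equal cells. A *pattern* of level $m$ and size $N\in\{1,\dots,m^3\}$ selects a union $E_j$ of $N$ cells for each $j\in S$. It sets $E_j=\emptyset$ for $j\notin S$. Each $E_j$ has length at most $e^{-m}$.

List the patterns by increasing level, and give the $l$-th pattern the interval $(2^{-l-1},2^{-l})\subset\mathcal X=[0,1]$. On each interval, let $\chi$ be a smooth, compactly supported function with values in $[0,1]$ and maximum 1. For $x$ in the interval of a pattern, set
$$f_j(u|x)=\frac{\exp(\chi(x)h_m\mathbb 1\{u\in E_j\})}{Z_j(x)},\qquad p_0(x)\propto e^{-\chi(x)(m^2+\theta h_mN)}.$$
Here $Z_j$ normalizes $f_j$ on $[0,1)$, so $0\le\log Z_j\le e^{h_m-m}$. For all other $x$, set $f_j=1$ and let the unnormalized prior equal 1. An observation is a pair $z=(y,u)$ with pdf
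$$q_j(y,u|x)=\mathcal N(y;x,1)\,f_j(u|x).\tag{6}$$

The model is smooth in $x$ on $(0,1]$ and has a bounded prior. For each $x$, the ratio $g_j$ is an affine function of $y$ plus a bounded term, so Assumption 3 holds. Each agent alone identifies $x_\star$, because $\mathbb Eg_j(z,x)\le-(x-x_\star)^2/2$.

**Lemma 2.** *In model (6), let either $h=\infty$ and $x_\star\in(0,1]$, or $h<\infty$ and $x_\star=1$. Every estimator has a mode at every time. With $\Delta_t=\Delta_t(S,\theta)$:*

1) *It separates if $h=\infty$ and $\Delta_t=O(1)$, or if $h<\infty$ and $\limsup_t\Delta_t/(\alpha t)<1/(2h)$.*
2) *If $\Delta_t/(\alpha t)\ge b>1/(2h)$ on an infinite set of times $\mathcal T$, then a.s. all its modes converge to $0$ along $\mathcal T$.*

*In the case $h<\infty$, Assumption 4 holds.*

*Proof.* The last claim follows from $G_j\le(y-1)^2/2+h$. We drop the superscript on $w^t$ and write
$$r_t(x)=r_t(0)+\sum_{j,k}w_{j,k}(xy_{j,k}-x^2/2)+R_t(x).$$
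Here $R_t=0$ outside the pattern intervals, and inside them
$$R_t(x)=\chi(x)\Big[h_m\Big(\sum_{j,k}w_{j,k}\mathbb 1\{u_{j,k}\in E_j\}-\theta N\Big)-m^2\Big]-\sum_{j,k}w_{j,k}\log Z_j(x).$$
For fixed $t$, we have $R_t\le0$ at all levels $m\ge\sum_{j,k}w_{j,k}$. Thus $r_t$ is upper semicontinuous at 0 and continuous elsewhere. The density is therefore normalizable and has a mode.

*Values away from zero.* Only finitely many pattern intervals meet $[x_0,1]$ when $x_0>0$. On this set, $g_j(z,x)$ is a linear combination, with bounded coefficients, of $1$, $y$ and finitely many indicators of $u$. Applying Chernoff's bound to these functions gives, for any $x_0,\zeta>0$, w.o.p.,
$$r_t(x)\le-\alpha t(x-x_\star)^2/2+\zeta t\quad\text{for all }x\in[x_0,1].\tag{7}$$

*Values near zero.* Let $D=\max_j\{-\mathbb Eg_j(z,0)\}$, which is finite and equals $1/2$ when $x_\star=1$. Apply Chernoff's bound to $r_t(0)$ and to $\sum w_{j,k}y_{j,k}$. For any $\zeta>0$ and sufficiently small $x_0$, w.o.p.,
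$$-\alpha Dt-\zeta t\le r_t(x)-R_t(x)\le-\alpha x_\star^2t/2+\zeta t\quad\text{for all }x\in[0,x_0].\tag{8}$$

*Claim 1.* Fix an agent and a level $m$. Call $u_{j,k}$ a *repeat* if an earlier reading of that agent lies in the same cell. Let $d=\lceil\zeta t/m\rceil$, and suppose that some union of at most $m^3$ cells contains at least $d$ repeats. Then there are disjoint sets of times $U,U'$, with $|U|=d$ and $|U'|\le\min(d,m^3)$, such that each reading in $U$ shares a cell with a reading in $U'$.

Let $F$ bound all the densities $f_j(\cdot|x_\star)$. For fixed $U,U'$, conditioning on the readings in $U'$ bounds the probability of this event by $(Fe^{-m})^d$. Each of the two sets can be chosen in at most $(3t/d)^d\le(3m/\zeta)^d$ ways. The total probability is therefore at most
$$(9Fm^2\zeta^{-2}e^{-m})^d\le e^{-md/2}\le e^{-(m+\zeta t)/4}$$
for all $m\ge m_0$, where $m_0$ depends only on $\zeta$ and $F$.

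Sum over agents and levels. W.o.p., every pattern of every level $m\ge m_0$ contains fewer than $\zeta t/m$ repeats per agent. It contains at most $N$ other readings per agent. Choose $x_0$ so small that $(0,x_0]$ meets only these levels. Then (3) and (4) give
$$R_t(x)\le\sup_m(h_m\Delta_t-m^2)_++n\alpha\zeta t\quad\text{on }[0,x_0].$$
The supremum is at most $\Delta_t^2/4$, and at most $h\Delta_t$ when $h<\infty$. Under either hypothesis, taking $\zeta$ small in (8) yields $r_t\le-at$ on $[0,x_0]$ w.o.p., for some $a>0$. On the rest of $\{|x-x_\star|\ge\epsilon\}$, apply (7) with a new $\zeta<\alpha\epsilon^2/2$.

*Claim 2.* For $t\in\mathcal T$, take $m=\lceil t^{1/3}\rceil$, and let $N\in\{1,\dots,t\}$ be the number of positive terms in the sum in (4). Choose a pattern of this level and size that covers the $N$ most heavily weighted readings of each $j\in S$. Let $x_t$ be a point of its interval with $\chi(x_t)=1$. Then $x_t\to0$ uniformly in the data, and
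$$R_t(x_t)\ge h_m\Delta_t-m^2-(\alpha t+K)e^{h_m-m}.$$
If $h=\infty$, this bound divided by $t$ tends to infinity. If $h<\infty$, it is at least $\alpha hbt-o(t)$, and $hb>1/2=D$.

In both cases, (8) and the Borel–Cantelli lemma give a constant $c>0$ such that a.s. $r_t(x_t)\ge ct$ for all large $t\in\mathcal T$. By (7) with $\zeta<c$, for each rational $x_0>0$ the modes at these times eventually lie below $x_0$. ∎

**Theorem 1.** *Fix $n\ge2$ and $\alpha_0>0$. There are likelihoods and a bounded prior on $[0,1]$ such that, for every $x_\star\in(0,1]$, Assumption 3 holds, each agent identifies $x_\star$, and:*

1) *Every estimator with constant influence and $\alpha\le\alpha_0$ separates. This covers all static networks and all doubly stochastic networks.*
2) *On every network with $\alpha\kappa>\alpha_0$, the modes of all agents converge a.s. to the false value $0$ along a deterministic subsequence. If the network is periodic, the whole sequence converges to $0$.*

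*Proof.* Use (6) with $S=\mathcal V$, $\theta=\alpha_0$ and $h=\infty$. In the first case, $\Delta_t\le K$. In the second, (5) gives $\limsup\Delta_t/t>0$, and this is a limit for periodic networks. Apply Lemma 2. ∎

For example, take two positive stochastic matrices with different left Perron vectors, and let $\alpha=\alpha_0$. Either matrix held fixed leads to $x_\star$, while alternating them leads to 0. If $\alpha_0\ge n$, the centralized posterior also separates in this model.

**Remark 1** (Regular models). Restrict $\mathcal X$ to the closed interval obtained by removing all levels above a large $M$. The model is then smooth on a compact set, and (7) shows that every network eventually succeeds. Each static network keeps its bounds, with constants independent of $M$. On a periodic network with $\alpha\kappa>\alpha_0$, however, the points $x_t$ remain available while $t\le M^3$. All modes thus lie below $x_\star/2$ for $T_0\le t\le M^3$, where $T_0$ is a.s. finite and independent of $M$. Even for regular models, static performance therefore gives no bound on the settling time under switching.

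## IV. Large Deviation Comparison

This section shows that the threshold $\alpha\kappa=\alpha_0$ is exact under Assumption 4. We first compare two individual estimators.

Fix $\epsilon>0$ such that $B=\{x\in\mathcal X:|x-x_\star|\ge\epsilon\}$ is nonempty. For a finitely supported array $w\ge0$, define
$$X(w)=\inf_{x\in B}\Big\{\log\frac{\sup p_0}{p_0(x)}+\sum_{j,k}w_{j,k}\big[G_j(z_{j,k})-g_j(z_{j,k},x)\big]\Big\},\qquad\gamma(w)=\sum_{j,k}w_{j,k}\mathbb EG_j.$$
Suprema and infima over $x$ are measurable in the completed probability space. The function $X$ is nonnegative, concave and nondecreasing in $w$. By Assumption 2, its law is unchanged when each agent's weights are permuted separately.

Up to an additive constant, $\sup_Br_t=\sum w^t_{j,k}G_j(z_{j,k})-X(w^t)$. By Chernoff's bound, the requirement of Definition 1 on $B$ is equivalent to
$$X(w^t)\ge\gamma(w^t)+at\quad\text{w.o.p., for some }a>0.\tag{9}$$

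**Lemma 3.** *Suppose that*
$$\sum_k\min(w_{j,k},\theta)\ge\sum_k\min(v_{j,k},\theta)\quad\text{for all }j\text{ and }\theta\ge0.\tag{10}$$
*Then $\mathbb P(X(w)\le c-1)\le c\,\mathbb P(X(v)<c)$ for every $c\ge1$.*

*Proof.* Pad the arrays with zeros to a common length. By (10) for large $\theta$, we can choose $\theta_j$ so that $\hat w_{j,k}=\min(w_{j,k},\theta_j)$ has the same row sums as $v$. Then (10) also holds for $\hat w$: it is unchanged for $\theta\le\theta_j$, and its left side is the full row sum otherwise. Hence
$$\sum_k(\hat w_{j,k}-\theta)_+\le\sum_k(v_{j,k}-\theta)_+\quad\text{for all }\theta\ge0.$$
By the Hardy–Littlewood–Pólya and Rado theorems [7], these inequalities and equal sums make each row of $\hat w$ a convex combination of permutations of that row of $v$.

The function $\Psi(w)=\mathbb E(c-X(w))_+$ is convex, nonincreasing and invariant under these permutations. Therefore
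$$\mathbb P(X(w)\le c-1)\le\Psi(w)\le\Psi(\hat w)\le\Psi(v)\le c\,\mathbb P(X(v)<c).\qquad∎$$

The *profile* of an estimator is
$$L^t_j(\theta)=\frac1{\alpha t}\sum_{k\le t}(\alpha\phi_j(k)-\theta)_+,\qquad\theta\ge0.$$
A *benchmark* is an estimator whose profile converges pointwise to a limit $L'_j$. Agents in static, periodic or doubly stochastic networks are benchmarks, and so is the centralized posterior.

**Theorem 2** (One benchmark). *Fix an estimator and a benchmark, and consider the condition*
$$\limsup_{t\to\infty}L^t_j(\theta)\le L'_j(\theta)\quad\text{for all }j\text{ and }\theta\ge0.\tag{11}$$

1) *If (11) holds, the estimator separates in every model satisfying Assumption 4 in which the benchmark separates.*
2) *Otherwise, there is a model satisfying Assumptions 3 and 4 in which the benchmark separates, while the estimator's modes converge a.s. to a false value along a subsequence.*

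*Proof.* Let $v^t,\alpha',\delta'$ belong to the benchmark. Suppose that (11) holds. Since $\sum_jL^t_j(0)=\sum_jL'_j(0)=1$, it forces $L^t_j(0)\to L'_j(0)$. Thus
$$\Gamma^t_j(\theta):=\frac1{\alpha t}\sum_{k\le t}\min(\alpha\phi_j(k),\theta)=L^t_j(0)-L^t_j(\theta)$$
satisfies $\Gamma^t_j\ge\Gamma'_j-o(1)$, where $\Gamma'_j(\theta)=L'_j(0)-L'_j(\theta)$. These functions are equi-Lipschitz and constant for $\theta\ge\max(\alpha,\alpha')$. Both this bound and the benchmark's convergence are therefore uniform in $\theta$.

Put $\theta_0=\min(\alpha\delta,\alpha'\delta')/2$. At $\theta_0$ the bound reads $\theta_0/\alpha\ge\theta_0/\alpha'$, so $\alpha\le\alpha'$. Fix $\zeta\in(0,1/4)$, and let $t'=\lfloor(1-\zeta)\alpha t/\alpha'\rfloor$. We verify (10) for $w^t$ and $v^{t'}$ when $t$ is large.

- For $\theta\ge\theta_0$, the left side minus the right side is at least $\zeta\alpha t\,\Gamma'_j(\theta)-o(t)$, and $\Gamma'_j(\theta)\ge\theta_0/\alpha'$.
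- For $\theta<\theta_0$, (3) shows that at most $K/\theta_0$ of the weights $w^t_{j,k}$ are below $\theta_0$. The left side is at least $(t-K/\theta_0)\theta\ge t'\theta$, which bounds the right side.

The benchmark satisfies (9) with some $a>0$. Lemma 3 with $c=\gamma(v^{t'})+at'$ gives $X(w^t)>c-1$ w.o.p. Moreover,
$$\gamma(w^t)-\gamma(v^{t'})\le\zeta\alpha t\max_j\mathbb EG_j+o(t).$$
For small $\zeta$, this proves (9) for $w^t$ with constant $a\alpha/(2\alpha')$.

If (11) fails at $(j,\theta)$, choose $h$ with $L'_j(\theta)<1/(2h)<\limsup_tL^t_j(\theta)$. For any estimator, $\Delta_t(\{j\},\theta)/(\alpha t)$ differs from its profile by $O(1/t)$. Lemma 2 with $S=\{j\}$ and $x_\star=1$ provides the model. ∎

**Corollary 1** (Centralized benchmark). *A network inherits separation from the centralized posterior in all models satisfying Assumption 4 if and only if, for every $j$,*
$$\frac1t\sum_{k\le t}\phi_j(k)\to\frac1n\qquad\text{and}\qquad\frac1t\sum_{k\le t}(\alpha\phi_j(k)-1)_+\to0.$$

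*Proof.* Here $L'_j(\theta)=(1-\theta)_+/n$. The two conditions are (11) at $\theta=0$ and $\theta=1$. They imply the other cases because profiles are convex and nonincreasing. ∎

**Theorem 3** (All static networks). *Fix an estimator with step size $\alpha$ and total peak influence $\kappa$, and let $\alpha_0>0$.*

1) *If $\alpha\kappa\le\alpha_0$, the estimator separates in every model satisfying Assumption 4 in which all static networks with step size $\alpha_0$ separate.*
2) *If $\alpha\kappa>\alpha_0$, there is a model satisfying Assumptions 3 and 4 in which all those static networks separate, while the estimator's modes converge a.s. to a false value along a subsequence.*

*Proof.* For the second claim, (5) lets us choose a finite $h$ with $1/(2h)<\limsup_t\Delta_t(\mathcal V,\alpha_0)/(\alpha t)$. Apply Lemma 2 with $S=\mathcal V$, $\theta=\alpha_0$ and $x_\star=1$.

For the first claim, we approximate the sorted weights from below by a mixture of constant arrays. For a positive stochastic vector $\nu$, let $v^{\nu,l}_{j,k}=\alpha_0\nu_j\mathbb 1\{k\le l\}$. As $l$ varies, these arrays form an estimator with the same profile as the static network $\mathbf 1\nu^\top$. By Theorem 2, there are $a_\nu,J_\nu>0$ such that, for large $l$,
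$$\mathbb P\big(X(v^{\nu,l})<\gamma(v^{\nu,l})+a_\nu l\big)\le e^{-J_\nu l}.\tag{12}$$

Sort each row of $w^t$ in decreasing order, which preserves $\gamma$ and the law of $X$. Call the result $w$, with columns $w(1)\ge\dots\ge w(t)$. Fix $\zeta\in(0,1/4)$, and put $\beta=\alpha\delta/2$, $l_0=\lceil\zeta t\rceil$ and $l_1=t-l_0$. For large $t$,
$$w(l_1)\ge\beta\mathbf 1,\qquad(1-\zeta)\|w(l_0)\|_1\le\alpha_0.\tag{13}$$
The first inequality follows from (3). The second follows from $l_0(\|w(l_0)\|_1-\alpha_0)\le\Delta_t(\mathcal V,\alpha_0)=o(t)$.

Let $\tilde w(k)=w(\max(k,l_0))$ for $k\le l_1$, and $\tilde w(k)=0$ otherwise. Then $\tilde w\le w$, and their total weights differ by at most $2n\alpha l_0$. With $e_j$ the coordinate vectors,
$$\tilde w(k)=\beta\mathbf 1\,\mathbb 1\{k\le l_1\}+\sum_j\sum_{l=l_0}^{l_1}d_{j,l}\,e_j\mathbb 1\{k\le l\},$$
where $d_{j,l}=w_j(l)-w_j(l+1)$ for $l<l_1$ and $d_{j,l_1}=w_j(l_1)-\beta$. These coefficients are nonnegative, and $n\beta+\sum d_{j,l}=\|w(l_0)\|_1$.

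Since (12) requires positive vectors, set $\nu^0=\mathbf 1/n$ and $\nu^j=(1-\sigma)e_j+\sigma\nu^0$, with $\sigma=\zeta\beta/\alpha_0<1$. Define
$$v=\frac{1-\zeta}{\alpha_0}\Big(n\beta\,v^{\nu^0,l_1}+\sum_{j,l}d_{j,l}\,v^{\nu^j,l}\Big).$$
By (13), the coefficients in this combination sum to at most 1. For $k\le l_1$,
$$v(k)\le(1-\zeta)\tilde w(k)+\zeta\beta\mathbf 1\le\tilde w(k).$$
The total weight of $v$ is $1-\zeta$ times that of $\tilde w$. Hence $v\le w$ and, for large $t$, $\gamma(w)-\gamma(v)\le c_1\zeta t$ with $c_1=4n\alpha\max_j\mathbb EG_j$.

The combination uses at most $nt+1$ arrays. They have lengths at least $\zeta t$ and involve only $n+1$ vectors $\nu$. W.o.p., none of the corresponding events in (12) occurs. Monotonicity, concavity and $X(0)\ge0$ then give
$$X(w)\ge X(v)\ge\gamma(v)+\frac{(1-\zeta)n\beta}{\alpha_0}a_{\nu^0}l_1\ge\gamma(w)+\Big(\frac{n\beta a_{\nu^0}}{4\alpha_0}-c_1\zeta\Big)t.$$
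The constant $a_{\nu^0}$ does not depend on $\zeta$. Taking $\zeta$ small proves (9). ∎

**Remark 2** (Role of the prior). If $p_0$ is bounded above and away from zero, the prior term in (2) is bounded, and separation does not depend on $\alpha$. Under Assumption 4, Theorem 3 then transfers separation from the static networks at every step size. A prior with arbitrarily small values is thus necessary for its second claim.

We finally show that Assumption 3 cannot replace the envelope in Corollary 1, on any network.

**Theorem 4** (No envelope). *For each $n\ge2$ there are smooth likelihoods on $\mathcal X=(0,1]$, with the uniform prior, such that Assumption 3 holds and the centralized posterior separates for every $x_\star$. On every network, for every step size and all data, the update (1) is well defined. Yet in any two consecutive rounds, some agent's pdf is unbounded near $0$ and has no mode.*

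*Proof.* Let $s=(1+\log(1/x))^{1/4}$, and define
$$c_j(s)=\cos(js)-\frac1n\sum_{l=1}^n\cos(ls),\qquad\rho=e^{2s^2},\qquad\tau_j=\rho\,e^{s+s^2c_j(s)}\ge1,$$
$$q_j(z|x)=\frac1{Z_j(x)}\cdot\frac{\tau_j}{\pi(\tau_j^2+z^2)}\cdot\frac{\rho}{\cos^2(\pi z/x)+\rho^2\sin^2(\pi z/x)},\qquad z\in\mathbb R.$$
The last factor is a Poisson kernel with maximum $\rho$. Integrating its Fourier series against the Cauchy density gives
$$Z_j(x)=\sum_{l\in\mathbb Z}\Big(\frac{\rho-1}{\rho+1}\Big)^{|l|}e^{-2\pi|l|\tau_j/x}\in[1,2].$$
For $x$ in a compact subset of $(0,1]$, the function $(1+z^2)q_j(z|x)$ lies between positive constants. The ratios $g_j$ are bounded there, which gives Assumption 3. As $z\to\infty$, $z^2q_j(z|x)$ approaches a periodic function with least period $x$, so $x$ is identifiable.

*Centralized posterior.* Since $q_j\le\rho/\tau_j$ and $\sum_jc_j=0$, the joint likelihood of one round is at most $e^{-ns}$. Hence
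$$r_t(x)\le-nst-\sum_{j,k}\log q_j(z_{j,k}|x_\star).$$
The summands have finite mgfs near zero. For small $x_0$, we obtain $r_t\le-t$ on $(0,x_0]$ w.o.p.

On the compact set $B\cap[x_0,1]$, we use Wald's argument [15]. By identifiability and bounded convergence, each point has a neighborhood $O$ with $\sum_j\mathbb E\sup_{x\in O}g_j(z,x)<0$. A finite subcover and Chernoff's bound complete the proof of separation.

*Networks.* Fix an agent, a time and the data, and let $W_j=\sum_kw^t_{j,k}$, so that $\sum_jW_j=\alpha t$. The weighted likelihood is at most $e^{2\alpha ts^2}$, which is integrable in $x$. Thus (1) is well defined.

Suppose that the $W_j$ are not all equal. Then
$$P(s)=\sum_jW_jc_j(s)=\sum_j(W_j-\alpha t/n)\cos(js)$$
is a nonzero periodic function with mean zero. For some $\epsilon>0$, we have $P\le-\epsilon$ on intervals $[s_0,s_0+\epsilon]$ with $s_0$ arbitrarily large.

Put $\omega=e^{s_0^4-1}$ and $Q=\lceil e^{2(s_0+\epsilon)^2}\rceil$. Dirichlet's simultaneous approximation theorem [4] gives an integer $1\le l\le Q^{nt}$ such that all $nt$ numbers $l\omega z_{j,k}$ are within $1/Q$ of integers. At $x=1/(l\omega)$ and for large $s_0$,
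$$s_0^4\le s^4\le s_0^4+nt\log Q\le(s_0+\epsilon)^4.$$
Thus $\rho\le Q$, and each Poisson factor is at least $\rho/(1+\pi^2)$. Each Cauchy factor is at least $1/[\pi\tau_j(1+z_{j,k}^2)]$. For a constant $c$ independent of $s_0$,
$$\sum_{j,k}w^t_{j,k}\log q_j(z_{j,k}|x)\ge-\alpha ts-s^2P(s)-c\ge\epsilon s^2-\alpha ts-c.$$
Letting $s_0\to\infty$ shows that the pdf is unbounded near 0.

Finally, collect the totals of all agents as the rows of a matrix $W(t)=\alpha I+A_tW(t-1)$. If every row of $W(t-1)$ is constant, then $W(t-1)$ is a multiple of $\mathbf 1\mathbf 1^\top$. In that case no row of $W(t)$ is constant. ∎

## V. Evaluation

This section evaluates the thresholds in closed form for two examples.

*Round-robin broadcast:* Let the agents broadcast in turn, for $T$ consecutive rounds each. Every listener gives equal weight to itself and to the speaker $\ell(t)$, so $A_t=\frac12(I+\mathbf 1e_{\ell(t)}^\top)$. The recursion for the influence gives
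$$\phi_j(k)=\sum_{l\ge1}2^{-l}\mathbb 1\{\ell(k+l)=j\},\qquad\kappa=n\,\frac{1-2^{-T}}{1-2^{-nT}}.$$
Every agent has average influence $1/n$. The pointwise decay rate of $r_t(x)$ is therefore the same as on a doubly stochastic network. The largest step sizes that inherit separation in all models satisfying Assumption 4 differ:

| Network | From all static networks with step $\alpha_0$ | From the centralized posterior |
|---|---|---|
| Doubly stochastic | $\alpha_0$ | $n$ |
| Round robin, $T=1$ | $(2-2^{1-n})\alpha_0/n$ | $2-2^{1-n}$ |
| Round robin, limit as $T\to\infty$ | $\alpha_0/n$ | $1$ |

The pointwise rate is proportional to $\alpha$, so keeping either guarantee reduces that rate by a factor of order $n$. The last row shows that the bound $\kappa\le n$ cannot be improved.

*Spreading observations over a period:* On a network with known period $T$, replace the likelihood factor in (1) with $\prod_{l=0}^{T-1}q_i(z_{i,t-l}|x)^{\alpha/T}$, omitting nonpositive times. The new weights are $T^{-1}\sum_{l=0}^{T-1}w^t_{j,k+l}$, where terms with $k+l>t$ are zero. They satisfy (3) with the constant influence $T^{-1}\sum_{k=1}^T\phi(k)$, so $\kappa=1$. By Theorem 3, storing $T$ observations restores the static guarantee at the full step size $\alpha_0$ under Assumption 4.

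## VI. Conclusion

Pointwise exponential decay does not make the mode of geometric pooling consistent, and time variation can be the only cause of failure. Under an envelope condition, static separation guarantees survive exactly when the step size is divided by at least the total peak influence. Centralized guarantees survive exactly when the average influence is uniform and the average excess of the weights over one vanishes. These are worst-case statements, and a particular model may tolerate larger steps. They concern modes and density ratios on deterministic networks. Concentration of probability mass and data-dependent networks are not treated here.
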